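\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,framed,hyperref}
\usepackage[a4paper,margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Om}{\overline{\Omega}}
\newcommand{\QT}{\overline{Q}_T}
\newcommand{\M}{\mathcal{M}_1(\overline{\Omega})}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}

\title{Stampedes and anomalous dissipation in the vanishing viscosity limit of quadratic Mean Field Games of Controls with Dirichlet boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

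\begin{document}
\maketitle

\begin{abstract}
We study the vanishing viscosity limit of a mean-field game of controls in a smooth bounded domain, where an agent reaching the boundary pays a cost $\psi(x,m_t)$ that depends on the agents still inside. The controls are unconstrained, have quadratic cost, and interact through a bounded aggregate satisfying a contraction condition; $\psi$ is any continuous function. In the limit, a positive mass may leave at a single instant. We prove that the solutions converge, along subsequences, to an equilibrium of a deterministic game in which each place in such a stampede carries a price. The prices paid account exactly for the control energy lost in the limit.

\noindent
When $\psi$ depends only on the remaining mass, stampedes obey the Rankine--Hugoniot and Oleinik conditions of a stationary shock. For an evacuation model with such an exit cost, a constant cost of time, no other interaction and a long horizon, these conditions determine the limiting values and exit times uniquely, in every dimension and without monotonicity. For this model we also give a local criterion, with optimal constant, for the loss of energy. An example with two exits shows that setting the viscosity to zero in the game can give the wrong value.
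\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Context and literature review.} Mean-field games \cite{LL,HMC} describe equilibria among a continuum of small agents. In mean-field games of controls, the agents react to each other's actions as well as to their positions \cite{CL}. Bongini and Salvarani \cite{BS} posed such games in a domain with absorbing boundary, in order to model evacuation and debt refinancing. A distinctive feature of their system is the boundary condition $u=\psi(x,m_t)$: what an agent pays on leaving depends on who is still inside. The later well-posedness theory of \cite{GR}, for instance, has zero exit cost.

The analysis of \cite{BS} concerns a fixed viscosity $\sigma>0$. Its simulations, however, use $\sigma=2.5\times10^{-9}$, and its particle scheme is proposed for first-order problems too. This raises the question of which game is being solved when $\sigma$ is small.

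On the torus the answer is the expected one. Under standard assumptions the solutions converge to those of the system with $\sigma=0$ \cite{CGPT}, and rates are known \cite{TZ}; see also \cite{CG}. First-order games with exit have been studied directly, for example in \cite{MS,MPS}, where the cost paid at the exit does not depend on the population. When it does, the passage to the limit meets an obstacle. The limiting curve $m_t$ may jump, and $\psi(x,m_t)$ is then undefined at the very time when a positive mass pays it.

The closest work we know is that of Bayraktar, Cvitani\'c and Zhang \cite{BCZ} on tournaments on a half-line, with a reward that decreases with the rank of the exit time. For identical players they compute the equilibrium by the Hopf--Cole transformation, and they observe that, as effort becomes cheap, competition drives every payoff down to that of the worst rank. Small-noise regimes of another explicit exit game are discussed in \cite{SGU}. In economics, Anderson, Smith and Park \cite{ASP} study deterministic timing games in which non-monotone preferences over ranks produce simultaneous exits. They postulate that the participants receive the average payoff of the ranks involved. Here the rule for ties is derived from the noise, and it turns out to be a different one.

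\paragraph{Aim of the paper and main contributions.} We consider the system
\begin{equation}\label{eq:mfg}
\left\{\begin{aligned}
&\partial_tu+\sigma\Delta u-\tfrac12|Du|^2+B(t,x;\mu_t)\cdot Du+f(t,x;\mu_t)=0&&\text{in }(0,T)\times\Omega,\\
&\partial_tm-\sigma\Delta m+\operatorname{div}\big((B(t,x;\mu_t)-Du)\,m\big)=0&&\text{in }(0,T)\times\Omega,\\
&\mu_t=\big(\mathrm{Id},\,a(t,\cdot\,;\mu_t)-Du(t,\cdot)\big)_\sharp m_t&&\text{for }t\in(0,T),\\
&m_0=\overline m,\quad u(T,x)=\psi(x,m_T)&&\text{in }\Omega,\\
&m=0,\quad u(t,x)=\psi(x,m_t)&&\text{on }(0,T)\times\partial\Omega,
\end{aligned}\right.
\end{equation}
where $B=a+b$. This is the system of \cite{BS} with quadratic control cost and control space $\R^d$. The coefficients depend on the controls through a bounded aggregate, under a contraction condition. We call \emph{rank} of an agent the mass that has left before it, and \emph{stampede} the exit of a positive mass at one instant.

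Our first contribution, Theorem \ref{th:main}, describes the subsequential limits as $\sigma\to0$, for every continuous $\psi$ and in every dimension. Each agent of the limiting game chooses a path, an exit time $t$ and a rank $r$, and pays a price $\beta(t,r)\ge0$ which vanishes outside stampedes. The price does not appear in \eqref{eq:mfg}. It is made of control energy: the measures $\frac12|Du|^2m$ concentrate on the boundary at the stampede times, and the concentrated part is the total price paid. We refer to this loss as \emph{anomalous dissipation}. The price also gives the duration of the stampede for small $\sigma$, on an exponential scale.

The second contribution is a set of jump conditions (Theorem \ref{th:jump}). If the exit cost is a function $h$ of the rank, a stampede of the ranks $[r_-,r_+]$ satisfies
\[
h(r_-)=h(r_+)\ge h(r)\quad\text{for }r\in[r_-,r_+],
\]
and it dissipates the energy $\int_{r_-}^{r_+}(h(r_\pm)-h(r))\,dr$. Thus every participant pays for the \emph{worst} rank involved. These are the Rankine--Hugoniot condition, the entropy condition of Oleinik \cite{O}, and the entropy dissipation of a stationary shock with flux $h$.

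The third contribution concerns evacuation with such an exit cost, $a=b=0$, constant $f$ and $T$ large. For every continuous $h$ and every $\overline m$, the jump conditions determine the limiting values and the law of the exit times (Theorem \ref{th:unique}). Energy is lost whenever the curvature of $h$ at a local minimum exceeds an explicit threshold, whose constant is optimal (Theorem \ref{th:threshold}). For crowds nearly equidistant from the boundary, the loss persists under small interactions through positions and controls (Proposition \ref{prop:envelope}). Finally, when $\psi$ also depends on the exit point, the limit of $u$ can differ from the value of the deterministic problem with exit cost $\psi(x,m_t)$ (Proposition \ref{prop:doors}).

We do not treat a fixed compact control set, as in \cite{BS}; there the energy cannot concentrate. We do not claim uniqueness outside the evacuation model.

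\paragraph{Derivation of the model.} An agent follows
\[
dX_t=\big(b(t,X_t;\mu_t)+\alpha_t\big)dt+\sqrt{2\sigma}\,dW_t
\]
until the time $\tau$, the minimum of $T$ and the hitting time of $\partial\Omega$. It minimizes
\[
\E\Big[\int_0^\tau\Big(\tfrac12|\alpha_t-a(t,X_t;\mu_t)|^2+f(t,X_t;\mu_t)\Big)dt+\psi(X_\tau,m_\tau)\Big].
\]
Here $m_t$ is the distribution of the agents still inside, and $\mu_t$ is the joint distribution of their positions and controls. The field $b$ may contain a convolution $K*m_t$, and $a$ may express a wish to follow the average control. The optimal feedback is $a-Du$, which gives \eqref{eq:mfg}.

The origin of the price can be seen heuristically. The control energy is $2\sigma$ times a relative entropy. An agent next to the boundary can therefore arrange to leave within a given time window of length $e^{-\beta/2\sigma}$ at a cost close to $\beta$. Desirable ranks are used up so quickly that aiming at them costs a finite amount, although the window has no length in the limit. Accordingly, we shall construct $\beta$ as a large deviation rate of the time spent at each rank. The other tools are classical: the logarithmic transformation \cite{F} and the weak convergence approach to large deviations \cite{DE}.

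\paragraph{Structure of the paper.} Section \ref{sec:prel} gives the assumptions, the limiting game and the main theorem, which is proved in Section \ref{sec:limit}. Section \ref{sec:appl} contains the jump conditions and the results on evacuation. The Appendix proves that \eqref{eq:mfg} has a solution.

\section{Preliminaries and main assumptions}\label{sec:prel}

Let $\Omega\subset\R^d$ be bounded and open, with smooth boundary. Put $\QT:=[0,T]\times\Om$ and $\dd(x):=\operatorname{dist}(x,\partial\Omega)$. We fix $\varrho\in C_c^\infty(\R^d)$ equal, near $\partial\Omega$, to the signed distance (positive inside). The set $\M$ of nonnegative measures of mass at most one carries the weak$^*$ topology. Throughout, $\eps:=2\sigma$.

\begin{framed}
\begin{center}\textbf{Assumptions (A)}\end{center}
\begin{enumerate}[label=(A\arabic*)]
\item $\overline m$ is a probability measure with $\overline m(\Omega)=1$.
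\item $\psi:\Om\times\M\to\R$ is continuous.
\item The vector fields $a,b$ and the function $f$ are continuous in $(t,x,m,z)\in\QT\times\M\times\R^k$. The map $\xi:\Om\times\R^d\to\R^k$ is bounded and continuous. We write
\[
a(t,x;\mu):=a\Big(t,x,\pi_{1\sharp}\mu,\int\xi\,d\mu\Big),
\]
and likewise for $b$, $f$ and $B:=a+b$.
\item $\xi$ is $L_\xi$-Lipschitz in its second variable, $a$ is $L_a$-Lipschitz in $z$, and $L_\xi L_a<1$.
\end{enumerate}
\end{framed}

Only values $|z|\le\|\xi\|_\infty$ occur, so the coefficients are bounded and uniformly continuous.

\begin{definition}
A \emph{solution} of \eqref{eq:mfg} consists of $u\in C(\QT)$, with $\partial_tu,Du,D^2u\in L^p_{\rm loc}([0,T)\times\Omega)$ for all $p<\infty$, of $m\in C([0,T];\M)$, and of a measurable curve $\mu$. The first and third equations hold almost everywhere, and $u$ takes its data pointwise. The conditions on $m$ mean that $m_t=\PP(X_t\in\cdot\cap\Omega)$, where $X$ is the diffusion with generator $\sigma\Delta+(B-Du)\cdot D$ and initial law $\overline m$, stopped at $\tau$.
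\end{definition}

We recall the Hopf--Cole representation. Regard $B$, $f$ and $m$ as given. Then $v=e^{-u/\eps}$ solves the linear equation $\partial_tv+\sigma\Delta v+B\cdot Dv=fv/\eps$, which is uniquely solvable in the above class \cite[Chapter IV]{LSU}. It\^o's formula holds in this class \cite[Section 2.10]{K}. Let $R_{t_0,x}$ be the law of the stopped diffusion with drift $B$ started from $(t_0,x)$. Then
\begin{equation}\label{eq:HC}
u(t_0,x)=-\eps\log\int e^{-G/\eps}\,dR_{t_0,x},\qquad G:=\int_{t_0}^\tau f(s,X_s)\,ds+\psi(X_\tau,m_\tau).
\end{equation}
In particular $|u|\le T\|f\|_\infty+\|\psi\|_\infty$. By Girsanov's theorem, the \emph{optimal process}, which has drift $B-Du$, has law
\begin{equation}\label{eq:gibbs}
P_{t_0,x}=e^{(u(t_0,x)-G)/\eps}R_{t_0,x}.
\end{equation}
Along this process put $q_s:=-Du(s,X_s)\one_{\{t_0<s<\tau\}}$. It\^o's formula gives
\begin{equation}\label{eq:ito}
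u(t_0,x)=\frac12\int_0^T|q_s|^2ds+G+\sqrt\eps\int_0^Tq_s\cdot dW_s.
\end{equation}
Since $u$ is bounded, the localized form of this identity bounds $\E\int|q_s|^2ds$. Squaring it then gives
\begin{equation}\label{eq:moment}
\E\Big[\Big(\int_0^T|q_s|^2ds\Big)^2\Big]\le C\qquad\text{uniformly in }\eps\le1\text{ and }(t_0,x).
\end{equation}

\begin{proposition}\label{prop:exist}
Under Assumptions (A), system \eqref{eq:mfg} has a solution for every $\sigma>0$.
\end{proposition}

The proof is in the Appendix. We turn to the limiting game.

An \emph{exit curve} $\G\subset[0,T]\times[0,1]$ is the image of a continuous curve with nondecreasing coordinates, joining $(0,0)$ to a point $(T,r_*)$. Its section at time $t$ is an interval $[F^-(t),F^+(t)]$. The \emph{stampede times} form the countable set $S:=\{t:F^-(t)<F^+(t)\}$. For $t\notin S$ we write $F(t)$ for the common value.

A \emph{strategy} from $(t_0,x)\in[0,T)\times\Omega$ is a triple $(\gamma,t,r)$ with $(t,r)\in\G$ and $t>t_0$. The path $\gamma\in H^1(0,T;\Om)$ equals $x$ on $[0,t_0]$, is constant on $[t,T]$, and satisfies
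\begin{equation}\label{eq:end}
\gamma(t)\in\partial\Omega\quad\text{or}\quad(t,r)=(T,r_*).
\end{equation}
The second alternative describes an agent who never leaves. A path may touch $\partial\Omega$ before time $t$, since with little noise an agent can wait close to the boundary.

\begin{definition}
A \emph{population} is an exit curve together with a random strategy $(X,\tau,\rho)$ from time $0$, such that $X_0$ has law $\overline m$,
\[
\PP(\rho<r)=r\quad\text{for }0\le r\le r_*,\qquad\text{and}\qquad\tau=T\ \text{ a.s.\ on }\{\rho=r_*\}.
\]
For $(t,r)\in\G$ we set $m_{t,r}:=\PP(X_t\in\cdot\,,\ \rho\ge r)$. For $t\notin S$ we set $m_t:=m_{t,F(t)}$.
\end{definition}

The measure $m_{t,r}$ has mass $1-r$ and is continuous in $(t,r)\in\G$. For $t\notin S\cup\{T\}$ we have $\PP(\tau=t)=0$ and $m_t=\PP(X_t\in\cdot\,,\ \tau>t)$. Since $\tau>0$, we also have $0\notin S$.

\begin{definition}\label{def:ent}
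An \emph{entropy equilibrium} consists of a population, a measurable $z:[0,T]\to\R^k$ and a lower semicontinuous \emph{price} $\beta:\G\to[0,\infty]$. With the coefficients evaluated along $(m_t,z_t)$, we require the following.
\begin{enumerate}[label=(E\arabic*)]
\item For a.e.\ $t$, $z_t=\int\xi\,d\mu_t$, where $\mu_t:=\PP\big((X_t,\dot X_t-b(t,X_t))\in\cdot\,,\ \tau>t\big)$.
\item $\beta(t,F^-(t))=\beta(t,F^+(t))=0$ for every $t$.
\item Almost surely $J_0(X,\tau,\rho)=U(0,X_0)$, where
\[
J_{t_0}(\gamma,t,r):=\int_{t_0}^t\Big(\tfrac12|\dot\gamma-B(s,\gamma)|^2+f(s,\gamma)\Big)ds+\psi(\gamma(t),m_{t,r})+\beta(t,r)
\]
and $U(t_0,x)$ is the infimum of $J_{t_0}$ over the strategies from $(t_0,x)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cont}
In an entropy equilibrium, $\beta(t,\cdot)$ is finite and continuous for every $t\in S$.
\end{lemma}
\begin{proof}
For $y\in\partial\Omega$ and $r\in[F^-(t),F^+(t)]$ define
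\begin{equation}\label{eq:dual}
\Psi(y):=\min_{r'}\{\psi(y,m_{t,r'})+\beta(t,r')\},\qquad\tilde\beta(r):=\sup_{y\in\partial\Omega}\{\Psi(y)-\psi(y,m_{t,r})\}.
\end{equation}
By (E2), $\Psi$ is bounded. Thus $\tilde\beta$ is finite and continuous, and clearly $\tilde\beta\le\beta(t,\cdot)$. An agent with $F^-(t)<\rho<F^+(t)$ has $\tau=t$ and $X_\tau\in\partial\Omega$. By (E3), its rank attains the minimum $\Psi(X_\tau)$. Hence $\beta(t,r)=\tilde\beta(r)$ for a.e.\ $r$, and lower semicontinuity extends the equality to every $r$.
\end{proof}

For a sequence of solutions $(u^n,m^n,\mu^n)$, let $X^n$ be the optimal process with initial law $\overline m$ and let $\tau^n$ be its stopping time. Put
\[
F^n(t):=1-m^n_t(\Om),\qquad r^n_*:=F^n(T),\qquad\rho^n:=F^n(\tau^n).
\]

\begin{theorem}[Vanishing viscosity limit of system \eqref{eq:mfg}]\label{th:main}
Let Assumptions (A) hold, and let $(u^n,m^n,\mu^n)$ solve \eqref{eq:mfg} with $\sigma_n\to0$. There are a subsequence and an entropy equilibrium with the following properties.
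\begin{enumerate}[label=(\roman*)]
\item $(X^n,\tau^n,\rho^n)\to(X,\tau,\rho)$ in law, and $u^n\to U$ locally uniformly in $[0,T)\times\Omega$. Moreover $m^n_t\to m_t$ for every $t\notin S$, and $\mu^n_t\to\mu_t$ weakly for a.e.\ $t$.
\item For every $\phi\in C(\QT)$,
\[
\int_0^T\!\!\int_\Omega\phi\,\frac{|Du^n|^2}2\,dm^n_t\,dt\longrightarrow\E\int_0^\tau\phi(t,X_t)\frac{|\dot X_t-B(t,X_t)|^2}2\,dt+\E\big[\phi(\tau,X_\tau)\beta(\tau,\rho)\big].
\]
\item If $F^-(t)<r_1<r_2<F^+(t)$, then
\[
2\sigma_n\log\big|\{s\in[0,T]:r_1\le F^n(s)\le r_2\}\big|\longrightarrow-\min_{[r_1,r_2]}\beta(t,\cdot).
\]
\end{enumerate}
In particular, entropy equilibria exist.
\end{theorem}

In view of (ii), we call $\E[\beta(\tau,\rho)]$ the \emph{dissipated energy}.

\section{The vanishing viscosity limit}\label{sec:limit}

We first extract a population and a price. We then bound $u^n$ from above and the energy from below. The two bounds match, and this gives both optimality and the convergence of the controls. Subsequences are not relabeled, and we often write $\eps$ for $\eps_n=2\sigma_n$.

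\subsection{Compactness and construction of the price}

The graphs of $F^n$, parametrized by $t+r$, are Lipschitz curves with constant one. We may assume that they converge in the Hausdorff distance to an exit curve $\G$, with $r_*^n\to r_*$.

Let $B^n(t,x)$ and $f^n(t,x)$ be the coefficients along the $n$-th solution. They are uniformly bounded and share a modulus of continuity in $x$. Take weak$^*$ limits in $L^\infty(0,T)$ for $x$ in a countable dense set. This gives bounded functions $\bar B,\bar f$, with the same modulus in $x$, such that
\begin{equation}\label{eq:avg}
\int_0^t(B^n,f^n)(s,\gamma^n(s))\,ds\to\int_0^t(\bar B,\bar f)(s,\gamma(s))\,ds\quad\text{uniformly in }t
\end{equation}
whenever $\gamma^n\to\gamma$ in $C([0,T];\Om)$. To check \eqref{eq:avg}, approximate $\gamma$ by step functions.

\begin{lemma}\label{lem:tag}
Let $t_0^n\to t_0<T$ and let $\nu_n\to\nu$ be probability measures on $\Omega$. Let $X^n$ be the optimal process of the $n$-th solution, started at time $t_0^n$ with law $\nu_n$ and constant before that time. Put $\rho^n:=F^n(\tau^n)$. Along a subsequence, and on a suitable probability space, $(X^n,\tau^n,\rho^n)$ converges a.s.\ to a strategy $(X,\tau,\rho)$ from $(t_0,X_{t_0})$. Moreover
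\[
q^n\rightharpoonup q:=\big(\dot X-\bar B(\cdot,X)\big)\one_{(t_0,\tau)}\quad\text{in }L^2(dt\otimes\PP).
\]
\end{lemma}
\begin{proof}
The drift of $X^n$ is bounded in $L^2(dt\otimes\PP)$ by \eqref{eq:moment}, and the martingale part tends to zero uniformly in probability. So the laws are tight, and we apply Skorokhod's theorem. By \eqref{eq:avg}, the primitives of $q^n$ converge in probability to $X-X_0-\int_0^\cdot\bar B(s,X_s)\one_{(t_0,\tau)}ds$. This identifies every weak limit point of $q^n$ and shows that $X\in H^1$.

We have $(\tau,\rho)\in\G$. For each $n$, either $X^n_{\tau^n}\in\partial\Omega$ or $(\tau^n,\rho^n)=(T,r^n_*)$, so \eqref{eq:end} holds in the limit. Since $X_{t_0}\in\Omega$ and $t_0<T$, it follows that $\tau>t_0$.
\end{proof}

We apply the lemma with $t_0^n=0$ and $\nu_n=\overline m$, and keep the resulting subsequence.

\begin{lemma}\label{lem:pop}
This limit is a population, and $m^n_{t_n}\to m_{t,r}$ whenever $(t_n,F^n(t_n))\to(t,r)$.
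\end{lemma}
\begin{proof}
The continuous function $F^n$ is the distribution function of the hitting time of $\partial\Omega$. Hence $\rho^n$ is distributed as the minimum of $r^n_*$ and a uniform variable on $[0,1]$, and $\rho$ has the required law. The event $(\tau^n,\rho^n)=(T,r^n_*)$ has probability $1-r^n_*$. So $(\tau,\rho)=(T,r_*)$ with probability at least $1-r_*=\PP(\rho=r_*)$.

The event $\{X^n_t\in\Omega\}$ is contained in $\{\rho^n\ge F^n(t)\}$ and has the same probability. Therefore
\[
m^n_t=\PP\big(X^n_t\in\cdot\,,\ \rho^n\ge F^n(t)\big).
\]
Given $\eta>0$, replace the thresholds $F^n(t_n)$ and $r$ by $r':=\max(r-\eta,0)$. This changes the measures by at most $\eta+o(1)$ in total variation. Almost surely $\one_{\{\rho^n\ge r'\}}\to\one_{\{\rho\ge r'\}}$ and $X^n_{t_n}\to X_t$. We conclude by letting $\eta\to0$.
\end{proof}

Let $\Lambda^n$ be the image of Lebesgue measure on $[0,T]$ under $t\mapsto(t,F^n(t))$. We use the standard extraction of a large deviation principle \cite[Section 4.1]{DZ}. Fix a countable base of open sets of $[0,T]\times[0,1]$. We may assume that $-\eps_n\log\Lambda^n(O)$ converges in $[0,\infty]$ for each $O$ in this base. Let $\beta_0(t,r)$ be the supremum of these limits over the sets containing $(t,r)$. Then $\beta_0$ is lower semicontinuous, is infinite off $\G$, and satisfies
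\begin{equation}\label{eq:ldp}
\liminf_n\eps_n\log\Lambda^n(O)\ge-\inf_O\beta_0,\qquad\limsup_n\eps_n\log\Lambda^n(K)\le-\inf_K\beta_0
\end{equation}
for all open $O$ and compact $K$. The first bound is immediate, and the second follows by a finite covering.

We define $\beta:=\beta_0$, except that $\beta(T,r_*):=0$. This function is still lower semicontinuous. The same covering argument gives
\begin{equation}\label{eq:var}
\limsup_n\eps_n\log\int_0^Te^{\varphi(s,F^n(s))/\eps_n}ds\le0\qquad\text{for every continuous }\varphi\le\beta.
\end{equation}
If $t\notin S$, every neighborhood of $(t,F(t))$ has $\Lambda^n$-measure bounded below for large $n$. Thus $\beta(t,F(t))=0$. Lower semicontinuity, $0\notin S$ and $\beta(T,r_*)=0$ now give (E2).

We denote by $\bar J$ and $\bar U$ the quantities in (E3) formed with $\bar B$, $\bar f$, this population and this price.

\subsection{Upper bound for the value function}

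The next lemma bounds the cost of aiming at a given rank.

\begin{lemma}\label{lem:aim}
Let $t>0$ and $\beta_0(t,r)<\infty$. For $y\in\partial\Omega$ put $y_\delta:=y+\delta D\varrho(y)$. Then
\[
\limsup_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{|x-y_\delta|\le\delta/2}u^n(t-\delta,x)\le\psi(y,m_{t,r})+\beta_0(t,r).
\]
\end{lemma}
\begin{proof}
All estimates below are uniform in $x$. By \eqref{eq:ldp}, the set
\[
E_n:=\{s\in[0,T):|s-t|<\delta/2,\ |F^n(s)-r|<\delta\}
\]
has measure at least $e^{-(\beta_0(t,r)+o(1))/\eps}$. For a path starting from $(t-\delta,x)$, let $A_n$ be the event that $\tau\in E_n$ and that $|X-x|<\delta^{1/3}$ up to time $\tau$.

Let $\tilde R$ be the law of the diffusion with noise $\sqrt\eps\,dW$ and drift $-\frac\eps2\Delta\varrho\,D\varrho$. Near $\partial\Omega$ we have $|D\varrho|=1$. Hence, for small $\delta$ and as long as $|X-x|<\delta^{1/3}$, the process $\varrho(X)$ coincides under $\tilde R$ with a real Brownian motion of variance $\eps$. It starts at $\varrho(x)\in[\delta/2,3\delta/2]$. For large $n$, the time this Brownian motion takes to hit zero has density
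\[
\frac{\varrho(x)}{\sqrt{2\pi\eps s^3}}\,e^{-\varrho(x)^2/(2\eps s)}\ge e^{-3\delta/\eps}\qquad\text{for }\delta/2\le s\le3\delta/2.
\]
The probability that $X$ moves by $\delta^{1/3}$ within time $2\delta$ is at most $Ce^{-c\delta^{-1/3}/\eps}$. For small $\delta$ and large $n$ we obtain
\[
\tilde R(A_n)\ge e^{-3\delta/\eps}|E_n|-Ce^{-c\delta^{-1/3}/\eps}\ge e^{-(\beta_0(t,r)+4\delta)/\eps}.
\]

Let $R:=R^n_{t-\delta,x}$. The drifts of $R$ and $\tilde R$ differ by at most a constant $C_1$, and $A_n$ is decided within time $2\delta$. Put $p:=1+\sqrt\delta$ and $p':=p/(p-1)$. On that time interval, the Girsanov density $d\tilde R/dR$ has $p'$-th moment at most $e^{p'(p'-1)C_1^2\delta/\eps}$. H\"older's inequality gives
\[
R(A_n)\ge\tilde R(A_n)^p\,e^{-p'C_1^2\delta/\eps}.
\]
By Lemma \ref{lem:pop} and the continuity of $\psi$ and $m_{t,r}$, for large $n$ we have $G\le\psi(y,m_{t,r})+\omega(\delta)$ on $A_n$, where $\omega(\delta)\to0$. Formula \eqref{eq:HC} now yields
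\[
u^n(t-\delta,x)\le\psi(y,m_{t,r})+\omega(\delta)+p\big(\beta_0(t,r)+4\delta\big)+p'C_1^2\delta.
\]
Since $p\to1$ and $p'\delta\to0$, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:upper}
If $(t_0^n,x_n)\to(t_0,x)\in[0,T)\times\Omega$, then $\limsup_nu^n(t_0^n,x_n)\le\bar U(t_0,x)$.
\end{proposition}
\begin{proof}
Fix a strategy $(\gamma,t,r)$ of finite cost, and suppose first that $(t,r)\ne(T,r_*)$. Choose a smooth vector field $N$ that equals $D\varrho$ near $\partial\Omega$ and vanishes at $x$. For small $\delta$, the map $\mathrm{Id}+\delta N$ sends $\Om$ into $\Omega$. Let $\gamma_\delta$ be $(\mathrm{Id}+\delta N)\circ\gamma$, reparametrized affinely from $[t_0,t]$ to $[t_0,t-\delta]$ and extended by constants. This path lies in $\Omega$ and ends at $y_\delta$, where $y=\gamma(t)$. It tends to $\gamma$ in $H^1$ as $\delta\to0$.

Consider the process
\[
Y_s:=x_n+\gamma_\delta(s)-\gamma_\delta(t_0^n)+\int_{t_0^n}^s(B^n-\bar B)(s',\gamma_\delta(s'))\,ds'+\sqrt\eps\,(W_s-W_{t_0^n}).
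\]
By \eqref{eq:avg}, $Y-\gamma_\delta\to0$ uniformly in probability. Fix $0<\eta<\min(\delta/2,\min\dd(\gamma_\delta))$. Let $\zeta$ be the minimum of $t-\delta$ and the first time at which $|Y-\gamma_\delta|=\eta$. Before $\zeta$, the drift of $Y$ is $B^n(s,Y_s)+c_s$, where
\[
c_s:=\dot\gamma_\delta-\bar B(s,\gamma_\delta)+B^n(s,\gamma_\delta)-B^n(s,Y_s).
\]
It\^o's formula and the inequality $\frac12|Du^n|^2+c\cdot Du^n\ge-\frac12|c|^2$ give
\[
u^n(t_0^n,x_n)\le\E\Big[\int_{t_0^n}^\zeta\Big(\tfrac12|c_s|^2+f^n(s,Y_s)\Big)ds+u^n(\zeta,Y_\zeta)\Big].
\]
We have $\PP(\zeta=t-\delta)\to1$, the $u^n$ are uniformly bounded, and the $B^n$ are equicontinuous in space. Hence the upper limit of the right-hand side is at most
\[
\int_{t_0}^{t-\delta}\Big(\tfrac12|\dot\gamma_\delta-\bar B(s,\gamma_\delta)|^2+\bar f(s,\gamma_\delta)\Big)ds+\limsup_n\sup_{|x'-y_\delta|\le\delta/2}u^n(t-\delta,x').
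\]
Letting $\delta\to0$ and using Lemma \ref{lem:aim}, we obtain the bound $\bar J_{t_0}(\gamma,t,r)$.

If $(t,r)=(T,r_*)$, we omit the reparametrization and run $Y$ up to time $T$. Lemma \ref{lem:aim} is then replaced by the uniform convergence $u^n(T,\cdot)=\psi(\cdot,m^n_T)\to\psi(\cdot,m_{T,r_*})$.
\end{proof}

\subsection{Lower bound for the energy}

In the setting of Lemma \ref{lem:tag}, define measures on $\QT$ by
\begin{gather*}
\mathcal E^n(\phi):=\E\int_0^T\phi(s,X^n_s)\tfrac12|q^n_s|^2ds,\qquad\mathcal E_{\rm reg}(\phi):=\E\int_0^T\phi(s,X_s)\tfrac12|q_s|^2ds,\\
\mathcal D(\phi):=\E[\phi(\tau,X_\tau)\beta(\tau,\rho)].
\end{gather*}

\begin{proposition}\label{prop:lower}
Every weak$^*$ limit point $\mathcal E$ of $\mathcal E^n$ satisfies $\mathcal E\ge\mathcal E_{\rm reg}+\mathcal D$.
\end{proposition}
\begin{proof}
For continuous $\phi\ge0$ we have $\sqrt{\phi(\cdot,X^n)}\,q^n\rightharpoonup\sqrt{\phi(\cdot,X)}\,q$. Thus $\mathcal E\ge\mathcal E_{\rm reg}$. By (E2), $\mathcal D$ is carried by $S\times\Om$, which is negligible for $\mathcal E_{\rm reg}$. Also, $\beta$ is an increasing limit of nonnegative continuous functions. It therefore suffices to prove that
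\begin{equation}\label{eq:goal}
\int_{\{t\}\times\Om}\chi(x)\,d\mathcal E\ge\E\big[\chi(X_\tau)\varphi(\tau,\rho)\one_{\{\tau=t\}}\big]
\end{equation}
for $t\in S$ with $t>t_0$, and for continuous functions $\chi\ge0$ and $0\le\varphi\le\beta$.

The Dirichlet heat semigroup of $\Omega$ satisfies
\[
\|\Delta e^{s\Delta}1\|_\infty\le\|e^{s\Delta/2}\|_{L^2\to L^\infty}\|\Delta e^{s\Delta/2}1\|_{L^2}\le Cs^{-1-d/4}.
\]
So the exit time of a Brownian motion of variance $\eps$ has density at most $C_\delta\eps^{-d/4}$ on $[\delta,\infty)$, uniformly in the starting point.

For small $\delta$ put $t_-:=t-2\delta>t_0$ and $t_+:=\min(t+\delta,T)$. The variable
\[
\Phi^n:=\varphi(\tau^n,F^n(\tau^n))\one_{\{|\tau^n-t|<\delta\}}
\]
is determined by the path on $[t_-,t_+]$, and it vanishes if $X^n_{t_-}\in\partial\Omega$. Condition on $X^n_{t_-}=x\in\Omega$. The law of this piece of path has relative entropy $\frac1{2\eps}\E_x\int_{t_-}^{t_+\wedge\tau^n}|B^n+q^n|^2ds$ with respect to stopped Brownian motion. The entropy inequality $\int g\,dP\le H(P|Q)+\log\int e^gdQ$ and the density bound give
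\begin{align*}
\E_x\Phi^n\le{}&\E_x\int_{t_-}^{t_+\wedge\tau^n}\tfrac12|B^n+q^n|^2ds\\
&+\eps\log\Big(1+e^{\varphi(T,r^n_*)/\eps}+C_\delta\eps^{-d/4}\int_0^Te^{\varphi(s,F^n(s))/\eps}ds\Big).
\end{align*}
The last term does not depend on $x$. It tends to zero by \eqref{eq:var} and because $\varphi(T,r_*)=0$.

We multiply by $\chi(X^n_{t_-})$ and take expectations. By \eqref{eq:moment} and the Cauchy--Schwarz inequality,
\[
\E[\chi(X^n_{t_-})\Phi^n]\le\int_{[t_-,t_+]\times\Om}\chi\,d\mathcal E^n+C\Big\|\operatorname*{osc}_{[t_-,t_+]}\chi(X^n)\Big\|_{L^2(\PP)}+C\sqrt\delta+o(1).
\]
Let $n\to\infty$, using Fatou's lemma on the left and the closedness of $[t_-,t_+]\times\Om$ on the right. Then let $\delta\to0$. Since $X$ is continuous, we obtain \eqref{eq:goal}.
\end{proof}

\subsection{Passage to the limit in system \eqref{eq:mfg}}

\begin{proof}[Proof of Theorem \ref{th:main}]
In the setting of Lemma \ref{lem:tag}, pass to a subsequence with $\mathcal E^n\to\mathcal E$ and take expectations in \eqref{eq:ito}. By \eqref{eq:avg}, Lemma \ref{lem:pop} and Proposition \ref{prop:lower},
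\begin{equation}\label{eq:balance}
\lim_n\int u^n(t_0^n,x)\,d\nu_n(x)=\mathcal E(\QT)+\E\Big[\int_{t_0}^\tau\bar f(s,X_s)\,ds+\psi(X_\tau,m_{\tau,\rho})\Big]\ge\E\,\bar J_{t_0}(X,\tau,\rho).
\end{equation}

\medskip\noindent\textit{Claim:} $u^n\to\bar U$ locally uniformly in $[0,T)\times\Omega$.

\noindent\textit{Proof of Claim:} Let $(t_0^n,x_n)\to(t_0,x)$ in this set. Applying \eqref{eq:balance} with $\nu_n=\delta_{x_n}$, within an arbitrary subsequence, gives $\liminf u^n(t_0^n,x_n)\ge\bar U(t_0,x)$. Proposition \ref{prop:upper} gives the opposite bound.\hfill$\blacksquare$

\medskip
From now on $t_0^n=0$ and $\nu_n=\overline m$. The left-hand side of \eqref{eq:balance} equals $\E\,\bar U(0,X_0)$, which is at most the right-hand side. So equality holds. It follows that
\begin{equation}\label{eq:equal}
\bar J_0(X,\tau,\rho)=\bar U(0,X_0)\quad\text{a.s.},\qquad\mathcal E=\mathcal E_{\rm reg}+\mathcal D.
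\end{equation}

\medskip\noindent\textit{Claim:} $q^n\to q$ strongly in $L^1(dt\otimes\PP)$.

\noindent\textit{Proof of Claim:} Expand the square and use \eqref{eq:equal} together with $q^n\rightharpoonup q$. The measures $\frac12\E|q^n_t-q_t|^2dt$ converge to the time marginal of $\mathcal D$, which is carried by $S$. Hence $q^n\to q$ in $L^2$ over every compact subset of $[0,T]\setminus S$. Such a subset can have almost full measure, and $q^n$ is bounded in $L^2$.\hfill$\blacksquare$

\medskip
Along a further subsequence, $q^n_t\to q_t$ in $L^1(\PP)$ for a.e.\ $t$. Fix such a $t\notin S\cup\{T\}$ at which the third equation of \eqref{eq:mfg} holds for all $n$. Then $z^n_t:=\int\xi\,d\mu^n_t$ is the fixed point of
\[
z\longmapsto\E\big[\xi\big(X^n_t,a(t,X^n_t,m^n_t,z)+q^n_t\big)\one_{\{\tau^n>t\}}\big].
\]
By (A4), these maps are contractions with a common constant. Since $m^n_t\to m_t$ and $\PP(\tau=t)=0$, they converge pointwise to the corresponding map without the index $n$. Therefore $z^n_t$ converges to its fixed point $z_t$.

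Consequently $\bar B$ and $\bar f$ are the coefficients evaluated along $(m_t,z_t)$, so that $\bar J=J$ and $\bar U=U$. Since $a+q=\dot X-b$ before $\tau$, we also obtain $\mu^n_t\to\mu_t$ and (E1). Condition (E2) was checked above. Statement \eqref{eq:equal} gives (E3) and (ii), and Lemma \ref{lem:pop} completes (i).

For (iii), the strip $[0,T]\times[r_1,r_2]$ meets $\G$ exactly in $\{t\}\times[r_1,r_2]$, where $\beta=\beta_0$. Apply \eqref{eq:ldp} to the closed strip and to the open one. The two infima agree by Lemma \ref{lem:cont}.
\end{proof}

\section{Modeling applications}\label{sec:appl}

We first show that the population determines the price for two classes of exit costs. We then apply this to evacuation. Assumptions (A) remain in force.

\subsection{Jump conditions}

We say that $\psi$ is \emph{of class $C^1$ in $m$} if there is a continuous function $\psi'$ on $\Om\times\M\times\Om$ such that
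\[
\psi(x,m')-\psi(x,m)=\int_0^1\!\!\int\psi'\big(x,m+\lambda(m'-m),y\big)\,d(m'-m)(y)\,d\lambda.
\]

\begin{theorem}[Rankine--Hugoniot and Oleinik conditions]\label{th:jump}
Let $t$ be a stampede time of an entropy equilibrium, and put $r_\pm:=F^\pm(t)$.
\begin{enumerate}[label=(\roman*)]
\item If $\psi(x,m)=g(x)+h(1-m(\Om))$ with $g,h$ continuous, then
\begin{equation}\label{eq:RH}
h(r_-)=h(r_+)\ge h(r),\qquad\beta(t,r)=h(r_\pm)-h(r)\qquad\text{for }r\in[r_-,r_+].
\end{equation}
\item Let $\psi$ be of class $C^1$ in $m$, and let $\nu_r$ be the conditional law of $X_\tau$ given $\rho=r$. Then
\[
\beta(t,r)=\int_{r_-}^r\iint\psi'(x,m_{t,r'},y)\,d\nu_{r'}(x)\,d\nu_{r'}(y)\,dr'.
\]
In particular, this integral is nonnegative on $[r_-,r_+]$ and vanishes at $r_+$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By (E3), almost every $r\in[r_-,r_+]$ minimizes $h+\beta(t,\cdot)$. This function is continuous by Lemma \ref{lem:cont}, so it is constant. Now use (E2) and $\beta\ge0$.

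(ii) We have $m_{t,r}=m_{t,r_-}-\int_{r_-}^r\nu_{r'}dr'$. Hence $\psi(x,m_{t,r})$ is Lipschitz in $r$, uniformly in $x$. By \eqref{eq:dual}, so is $\beta(t,\cdot)=\tilde\beta$. Apply the Lebesgue differentiation theorem to a countable dense family of test functions. It shows that, for a.e.\ $r$ and for all $x$,
\[
\partial_r\psi(x,m_{t,r})=-\int\psi'(x,m_{t,r},y)\,d\nu_r(y).
\]
By (E3), for a.e.\ $r$ and $\nu_r$-a.e.\ $x$, the rank $r$ is an interior minimum point of $\psi(x,m_{t,\cdot})+\beta(t,\cdot)$. Thus $\partial_r\beta(t,r)=\int\psi'(x,m_{t,r},y)\,d\nu_r(y)$. Integrate in $x$ and then in $r$.
\end{proof}

\begin{remark}
In case (i), a strictly monotone $h$ admits no stampede, and a quasi-concave $h$ dissipates no energy. In case (ii), there is no stampede if $\psi'$ has a fixed strict sign for $x,y\in\partial\Omega$.
\end{remark}

\subsection{Evacuation of pedestrians: uniqueness of the limit}

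We now let the pedestrians care only about effort, time and their place in the order of exit:
\begin{equation}\label{eq:evac}
a=b=0,\qquad f=\tfrac12,\qquad\psi(x,m)=h(1-m(\Om)),\qquad T>2\big(\max_{\Om}\dd+\operatorname{osc}h\big).
\end{equation}
The function $h\in C([0,1])$ is arbitrary. An interior minimum of $h$ describes pedestrians who wish to be neither the first nor the last to leave.

In this subsection and the next, $s$ denotes a distance. The least running cost of being on the boundary at time $t$, starting at distance $s>0$, is
\[
I(s,t):=\frac{s^2}{2t}+\frac t2.
\]
It is attained only by uniform motion to a nearest boundary point. The function $I(s,\cdot)$ is strictly convex, with minimum $I(s,s)=s$.

Consider an entropy equilibrium. By \eqref{eq:RH}, the function $w(t):=h(F^-(t))=h(F^+(t))$ is continuous, and $h(r)+\beta(t,r)=w(t)$ on $\G$. Stopping at $T$ costs at least $T/2+\min h$, while leaving at time $s$ costs at most $s+\max h$. Hence $\tau<T$ a.s., and $r_*=1$. For $s\in(0,T]$ put
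\begin{equation}\label{eq:V}
V(s):=\min_{0<t\le T}\{I(s,t)+w(t)\}.
\end{equation}
Almost surely, $\tau$ is a minimizer for $s=\dd(X_0)$. We denote by $\ell$ and $\theta$ the quantile functions of $\dd(X_0)$ and $\tau$. The function $\ell$ depends only on $\Omega$ and $\overline m$.

\begin{theorem}[Uniqueness]\label{th:unique}
Under \eqref{eq:evac}, all entropy equilibria have the same $\G$, $\beta$ and $U$. Hence, for any choice of solutions of \eqref{eq:mfg}, the functions $u^\sigma$ and the masses $m^\sigma_t(\Om)$, $t\notin S$, converge as $\sigma\to0$ without passing to a subsequence. If $\overline m$ is absolutely continuous, the law of $(X,\tau)$ is also unique, and $m^\sigma_t$ converges for every $t\notin S$.
\end{theorem}
\begin{proof}
Complete the graph of the distribution function of $\dd(X_0)$ to a continuous curve $(s(\lambda),r(\lambda))$ from $(0,0)$ to $(T,1)$, parametrized by $\lambda=s+r$. By (A1), $s(\lambda)>0$ for $\lambda>0$. Given an entropy equilibrium, let $t(\lambda)$ be the point nearest to $s(\lambda)$ in the interval $K(r(\lambda))$, where
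\[
K(r):=\{t:(t,r)\in\G\}=[\theta(r-),\theta(r+)],\qquad\theta(0-):=0,\quad\theta(1+):=T.
\]
Then $t(\cdot)$ is nondecreasing, $t(0)=0$ and $t(T+1)=T$.

\medskip\noindent\textit{Claim:} For $\lambda>0$, $t(\lambda)$ is a minimizer in \eqref{eq:V} for $s(\lambda)$. The function $t(\cdot)$ is continuous, and $V(0+)=h(0)$.

\noindent\textit{Proof of Claim:} Since $\partial_s\partial_tI<0$, a minimizer for $s$ never exceeds a minimizer for $s'>s$. So the pair $(\dd(X_0),\tau)$ is comonotone, and $\theta(r)$ is a minimizer for $\ell(r)$ for a.e.\ $r$.

Fix $(s,r)=(s(\lambda),r(\lambda))$ with $\lambda>0$. If $r>0$ and $s=\ell(r-)$, then $\theta(r-)$ is a minimizer for $s$, by passage to the limit. If $r<1$ and $s=\ell(r+)$, so is $\theta(r+)$. In the remaining case, $\ell(r')<s$ for $r'<r$ and $\ell(r')>s$ for $r'>r$, so every minimizer lies in $K(r)$. Thus $K(r)$ always contains a minimizer. Since $w$ is constant on $K(r)$, the only minimizer in $K(r)$ is $t(\lambda)$.

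This characterization and the closedness of $\G$ give continuity for $\lambda>0$. Finally,
\[
\tfrac12t(\lambda)+h(r(\lambda))\le V(s(\lambda))\le s(\lambda)+w(s(\lambda))\longrightarrow h(0)\qquad\text{as }\lambda\to0.
\]
Hence $t(\lambda)\to0$ and $V(0+)=h(0)$.\hfill$\blacksquare$

\medskip
It follows that $(t(\lambda),r(\lambda))$ runs through all of $\G$. Writing $\beta(\lambda):=\beta(t(\lambda),r(\lambda))$, we have
\begin{equation}\label{eq:Vl}
V(s(\lambda))=I(s(\lambda),t(\lambda))+h(r(\lambda))+\beta(\lambda)\qquad(\lambda>0).
\end{equation}
By (E2), a rank with positive price is interior to a stampede. Therefore
\begin{equation}\label{eq:flat}
\beta(\lambda)>0\quad\Longrightarrow\quad t(\cdot)\text{ is constant near }\lambda.
\end{equation}

Take two equilibria and set $\Delta(\lambda):=V_1(s(\lambda))-V_2(s(\lambda))$, with $\Delta(0):=0$. Suppose that $\{t_1<t_2\}$ has a connected component $(\lambda_0,\lambda_1)$. Then $t_1=t_2$ at both endpoints. By monotonicity,
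\begin{equation}\label{eq:strict}
t_2(\lambda)>t_2(\lambda_0)\quad\text{and}\quad t_1(\lambda)<t_1(\lambda_1)\qquad\text{for }\lambda_0<\lambda<\lambda_1.
\end{equation}
So \eqref{eq:flat} gives $\beta_2(\lambda_0)=\beta_1(\lambda_1)=0$, and \eqref{eq:Vl} gives $\Delta(\lambda_0)\ge0\ge\Delta(\lambda_1)$.

On the other hand, $V_i$ is locally Lipschitz on $(0,T]$. Where it is differentiable, $V_i'(s)=s/t$ for every minimizer $t$. Hence $V_1'>V_2'$ a.e.\ on $(s(\lambda_0),s(\lambda_1))$. This forces $s(\cdot)$ to be a constant $\bar s>0$ on $[\lambda_0,\lambda_1]$, and $\Delta=0$ there. In other words,
\[
I(\bar s,t_1)+\beta_1=I(\bar s,t_2)+\beta_2\qquad\text{on }[\lambda_0,\lambda_1].
\]
If $t_1(\lambda_0)<\bar s$, then $t_1<t_2<\bar s$ just to the right of $\lambda_0$. There $\beta_2>0$, so $t_2$ is constant, contrary to \eqref{eq:strict}. Otherwise $\bar s\le t_1<t_2$ on $(\lambda_0,\lambda_1)$. Then $\beta_1>0$, so $t_1$ is constant, again contrary to \eqref{eq:strict}.

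By symmetry $t_1=t_2$. Thus $\G$ is unique, and so are $w$, $\beta$ and $U$. The minimizer in \eqref{eq:V} is unique for all but countably many $s$. The level sets of $\dd$ are Lebesgue-negligible, and almost every point has a single nearest boundary point. So $(X,\tau)$ is a determined function of $X_0$ when $\overline m$ is absolutely continuous. The convergence statements follow from Theorem \ref{th:main}.
\end{proof}

\begin{remark}
The inequality in \eqref{eq:RH} does select among deterministic equilibria. Let $h(r)=r(1-r)$, and let all pedestrians start at distance $s_0$. If all leave at time $s_0$, the exit cost is zero both before and after $s_0$. With either one-sided convention at $s_0$, this is an equilibrium of the game with $\sigma=0$. It is not the viscous limit, because a strictly concave $h$ admits no stampede.
\end{remark}

\subsection{Sufficient conditions for anomalous dissipation}

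The next criterion compares the preference for a rank with the dispersion of the crowd. A discriminant condition of the same type governs pooling in Bernheim's signaling model of conformity \cite{B}.

\begin{theorem}\label{th:threshold}
Assume \eqref{eq:evac}. Let $h$ be $C^2$ and $\ell$ be $C^1$ near $r_0\in(0,1)$, with
\begin{equation}\label{eq:thr}
h'(r_0)=0,\qquad4\,\ell(r_0)\,h''(r_0)>\ell'(r_0)^2.
\end{equation}
Then $r_0$ is interior to a stampede and has positive price, so the dissipated energy is positive.

The constant is optimal. If $\ell$ is smooth with $\ell,\ell'>0$ on $[0,1]$, there is a smooth $h$ with $h'(r_0)=0$ and $4\ell(r_0)h''(r_0)=\ell'(r_0)^2$ for which model \eqref{eq:evac} has no stampede.
\end{theorem}
\begin{proof}
The point $r_0$ is a strict local minimum of $h$. If it belongs to the closed interval of a stampede, its price is positive by \eqref{eq:RH}, and we are done. Suppose it does not.

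By \eqref{eq:RH}, a stampede cannot begin where $h$ is strictly increasing, nor end where $h$ is strictly decreasing. So no stampede meets a small neighborhood of $r_0$, and $w(\theta(r))=h(r)$ there. Since $\ell$ is continuous near $r_0$, the Claim in the previous proof shows that $\theta$ is continuous there and that $\theta(r)$ is a minimizer for $\ell(r)$. Hence, for nearby $r<r'$,
\[
-\int_{\theta(r)}^{\theta(r')}\partial_tI(\ell(r),t)\,dt\le h(r')-h(r)\le-\int_{\theta(r)}^{\theta(r')}\partial_tI(\ell(r'),t)\,dt.
\]
Summing over fine partitions gives the identity of measures
\begin{equation}\label{eq:ode}
h'(r)\,dr=\frac{\ell^2-\theta^2}{2\theta^2}\,d\theta.
\end{equation}
The sign of $h'$ shows that $\theta\ge\ell$ to the left of $r_0$ and $\theta\le\ell$ to the right. Thus $\theta(r_0)=\ell(r_0)$.

Choose $A<\ell(r_0)h''(r_0)$ and $M>\ell'(r_0)$ with $4A>M^2$. Put $y(x):=\theta(r_0+x)-\theta(r_0)$. On a small interval $(0,x_0]$, \eqref{eq:ode} gives
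\[
0\le y\le Mx,\qquad Ax\,dx\le(Mx-y)\,dy.
\]
Let $\kappa:=\inf_{(0,x_0]}y(x)/x\in[0,M]$. Then $A\,dx\le(M-\kappa)\,dy$, so $Ax\le(M-\kappa)y(x)$. Dividing by $x$ and taking the infimum yields $A\le\kappa(M-\kappa)\le M^2/4$, a contradiction.

For optimality, choose a smooth $\theta$ with $\theta'>0$ that agrees with $\ell$ at $0$, $r_0$ and $1$, and has $\theta'(r_0)=\ell'(r_0)/2$. Define $h$ by \eqref{eq:ode}. Then $h'(r_0)=0$ and $h''(r_0)=\ell'(r_0)^2/(4\ell(r_0))$. Let a pedestrian at distance $\ell(r)$ leave at time $\theta(r)$, with rank $r$. For this population,
\[
\partial_t\big(I(s,t)+w(t)\big)=\frac{j(t)^2-s^2}{2t^2},
\]
where $j=\ell\circ\theta^{-1}$ on $[\ell(0),\ell(1)]$ and $j(t)=t$ elsewhere. Since $j$ is increasing, $\theta(r)$ is optimal for $\ell(r)$. We have found an entropy equilibrium without stampedes, and Theorem \ref{th:unique} applies.
\end{proof}

For example, let $\overline m$ have a smooth, compactly supported density, and let $\dd(X_0)$ have a positive continuous density near $\ell(r_0)$. Then \eqref{eq:thr} holds for $h(r)=c(r-r_0)^2$ with $c$ large. Anomalous dissipation therefore occurs with smooth data.

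For equidistant pedestrians the dissipated energy is explicit, and it cannot be removed by small general interactions. Let
\[
\hat h(r):=\min\Big(\max_{[0,r]}h,\ \max_{[r,1]}h\Big)
\]
be the least quasi-concave majorant of $h$. For a single starting point on a half-line, the case $\eta=0$ below can be anticipated from the formulas of \cite{BCZ} by Laplace's method.

\begin{proposition}\label{prop:envelope}
Fix $\Omega$, $T$, $h$ as in \eqref{eq:evac}, and $s_0>0$. Consider any data satisfying (A) such that $|B|$, $|f-\frac12|$ and $|\psi(x,m)-h(1-m(\Om))|$ are at most $\eta$, and $|\dd-s_0|\le\eta$ holds $\overline m$-a.e. If $\eta$ is small, every entropy equilibrium satisfies
\[
\E[\beta(\tau,\rho)]\ge\int_0^1(\hat h-h)\,dr-C\eta,
\]
where $C$ depends only on $\Omega,T,h,s_0$. If $\eta=0$, equality holds.
\end{proposition}
\begin{proof}
For small $\eta$, stopping at $T$ is still not optimal. Thus $r_*=1$ and $\tau=\theta(\rho)$ a.s. The best cost of leaving at $(t,r)\in\G$ differs from
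\[
c(t,r):=I(s_0,t)+h(r)+\beta(t,r)
\]
by at most $C\eta(1+I(s_0,t))$. By (E2), $\inf_\G c\le s_0+\max h$. So (E3) implies that $c(\theta(r),r)$ is within $C\eta$ of $\inf_\G c$ for a.e.\ $r$.

Put $\tilde h(r):=h(r)+\beta(\theta(r),r)$. Since $I(s_0,\cdot)$ is convex and $\theta$ is monotone, for a.e.\ $r_1<r<r_2$ we have
\[
\tilde h(r)\ge\min\big(\tilde h(r_1),\tilde h(r_2)\big)-C\eta\ge\min\big(h(r_1),h(r_2)\big)-C\eta.
\]
Hence $\tilde h\ge\hat h-C\eta$ a.e., and we integrate. If $\eta=0$, then \eqref{eq:RH} also gives $\tilde h\le\hat h$.
\end{proof}

\subsection{A corridor with two different exits}

In Theorem \ref{th:jump}(i), the limit is also an equilibrium of the game with $\sigma=0$ and exit cost $\psi(x,m_t)$. For a general $\psi$, the price cannot be eliminated in this way.

\begin{proposition}\label{prop:doors}
Let $\Omega=(-2,2)$, $T=4$, $a=b=0$, $f=\frac12$, and
\[
\overline m=\tfrac12(\delta_{-1}+\delta_1),\qquad\psi(x,m)=\frac{x+2}4\Big(m(\Om)-\frac12\Big)^2.
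\]
For any solutions of \eqref{eq:mfg}, $m^\sigma_t$ converges to a limit $m_t$ for $t\ne1$, and $u^\sigma(0,1)\to17/16$. However, the deterministic problem with exit cost $\psi(x,m_t)$ has value $5/4$ at $(0,1)$, with either one-sided convention for $m_t$ at $t=1$.
\end{proposition}
\begin{proof}
Consider any entropy equilibrium. Every strategy from $\pm1$ costs at least $1$. Stopping at $T$ costs at least $2$, and using the far exit costs at least $3$.

An agent from $-1$ pays exactly $1$ by leaving through $-2$ at time $1$ with rank $F^-(1)$. So all these agents leave there at time $1$, with ranks of zero price. The closed set $\{r:(1,r)\in\G,\ \beta(1,r)=0\}$ thus has measure at least $\frac12$, and it must meet $[\frac14,\frac34]$. It follows that $U(0,1)\le1+\frac1{16}$.

The agents from $1$ must therefore leave through $2$, with $(\rho-\frac12)^2\le\frac1{16}$. They have mass $\frac12$, so they fill the ranks $[\frac14,\frac34]$. Ranks arbitrarily close to $\frac14$ are used by them, whence $U(0,1)=\frac{17}{16}$. The agents from $-1$ fill the remaining ranks. Hence $F^-(1)=0$ and $F^+(1)=1$, and everybody walks to the nearest exit at unit speed.

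These conclusions hold for every entropy equilibrium, so Theorem \ref{th:main} gives the convergence. The limiting mass is $1$ before time $1$ and $0$ afterwards. Thus $\psi(2,m_t)\equiv\frac14$, and the deterministic value at $(0,1)$ is $1+\frac14$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Fix $\sigma>0$. Let $Z\subset\R^k$ be the closed ball of radius $\|\xi\|_\infty$ centered at zero. With the bounded-Lipschitz norm on measures, $\mathcal K:=C([0,T];\M)\times L^1(0,T;Z)$ is a complete convex subset of a normed space.

Given $(m,z)\in\mathcal K$, evaluate the data along $(m_t,z_t)$. Define $u$ by \eqref{eq:HC} and $P:=\int P_{0,x}\,d\overline m(x)$ by \eqref{eq:gibbs}. Put $m'_t:=P(X_t\in\cdot\cap\Omega)$. For $t<T$, let $z'_t\in Z$ be the fixed point of the contraction
\[
\zeta\longmapsto\int\xi\big(x,a(t,x,m'_t,\zeta)-Du(t,x)\big)\,dm'_t(x).
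\]
A fixed point of $(m,z)\mapsto(m',z')$ gives a solution of \eqref{eq:mfg}. By Schauder's theorem, it suffices to show that this map has relatively compact range and is continuous.

Let $R^0$ be the law of stopped Brownian motion with variance $\eps$ and initial law $\overline m$. By \eqref{eq:gibbs} and Girsanov's theorem, $dP/dR^0$ is bounded in $L^2(R^0)$, uniformly on $\mathcal K$. Under $R^0$, the hitting time of $\partial\Omega$ has no atoms. Moreover $\sup_tR^0(0<\dd(X_t)<\eta)\to0$ as $\eta\to0$, by (A1) and Dini's theorem applied to the unstopped motion. By the Cauchy--Schwarz inequality, the curves $m'$ are equicontinuous and put uniformly small mass near $\partial\Omega$.

Interior estimates for the linear equation of $e^{-u/\eps}$ bound $Du$ in a H\"older norm on each compact subset of $[0,T)\times\Omega$, uniformly on $\mathcal K$. By (A4), the bounded curves $z'$ are then equicontinuous on compact subsets of $[0,T)$. This proves relative compactness.

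Finally, let $(m^j,z^j)\to(m,z)$. The coefficients converge in $L^2(0,T;C(\Om))$ and the boundary data converge uniformly. Hence the Girsanov densities converge in $L^2$. By \eqref{eq:HC} and \eqref{eq:gibbs}, $u^j\to u$ pointwise and $P^j\to P$ in total variation. The interior estimates give $Du^j\to Du$ locally uniformly. By (A4), the fixed points $z'_t$ converge for each $t<T$, and hence in $L^1$.
\end{proof}

\end{document}
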